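# Divergence of the Heavy-Ball Modified Loss Series: The Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo and Shigida (2025) expanded the modified loss of heavy-ball momentum (HB) as a formal power series in the step size. Its weights lie between the Narayana polynomials, which grow exponentially, and the Eulerian polynomials, which grow factorially. We ask which extreme governs the series. For every non-quadratic real-analytic loss on $\mathbb R^d$ and almost every weight decay, the series diverges at almost every point. For polynomial losses of degree at least three, and for analytic cross-entropy classifiers with an output bias, the divergence is factorial and needs no genericity assumption on the loss. Our main result gives the exact rate in terms of the momentum and the nearest complex-time singularity of gradient flow. It holds almost everywhere for logistic regression on any data and for symmetric matrix factorization of any rank. For logistic regression we also obtain the sharp growth of the truncation constants.

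## 1 Introduction

For a loss $L$, step size $h$ and fixed momentum $\beta\in(0,1)$, HB is the recursion
$$\theta^{(n+1)}=\theta^{(n)}-h\nabla L(\theta^{(n)})+\beta(\theta^{(n)}-\theta^{(n-1)}).$$
Kovachki and Stuart (2021) showed that it has an attractive invariant manifold when $h$ is small. Cattaneo and Shigida (2025), henceforth CS, proved that HB on this manifold is gradient descent with step $h/(1-\beta)$ on a modified loss $L_h$. They constructed truncations $L_h^{[R]}$ with
$$\nabla L_h^{[R]}=-(1-\beta)\sum_{m=1}^R h^{m-1}\mathbf d_m,\qquad \nabla L_h-\nabla L_h^{[R]}=O(h^R).$$

The coefficient $\mathbf d_m$ is a sum over rooted trees with $m$ vertices. Its weights $e_{\tau,1}(\beta)$ lie between the Narayana polynomial $N_{m-1}(\beta)$ and the Eulerian polynomial $A_{m-1}(\beta)$. For a quadratic loss only the Narayana terms survive, and the series converges. For other losses CS treat the series as formal and do not track how the error constant depends on $R$.

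We determine how fast $\mathbf d_m$ grows. The weights alone do not decide this, because the exponentially many tree terms have arbitrary signs and could cancel.

### 1.1 An Eulerian Upper Bound

Let $\rho(\theta)$ be the radius of the largest complex time disc on which gradient flow from $\theta$ exists (see Section 1.5), and put
$$\kappa=(1-\beta)\log(1/\beta),\qquad \Gamma(\theta)=\limsup_{m\to\infty}\big(\|\mathbf d_m(\theta)\|/m!\big)^{1/m}.$$

Factorial upper bounds are classical for modified equations (Benettin and Giorgilli, 1994; Hairer and Lubich, 1997) and are known for slow manifolds (De Maesschalck and Kenens, 2020). We need one with the correct constant.

**Contribution 1.** Theorem 2.1 proves $\Gamma\le 1/(\kappa\rho)$ for every analytic loss, together with a truncation bound uniform in the order.

### 1.2 Divergence

Lower bounds are harder. For parabolic invariant curves of maps, Baldomá, Fontich and Martín (2017) prove upper bounds and leave general lower bounds open. For planar saddle-nodes, Kristiansen (2024) finds the asymptotics of the coefficients up to a factor that may vanish.

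We use two ideas from other problems. Positivity can rule out such vanishing, as in the work of Gelfreich and Sauzin (2001) on the Hénon map. Potential theory can spread divergence through a family, as in Pérez-Marco's (2003) theorem on Birkhoff normal forms.

**Contribution 2.** Theorem 3.4 shows that, with almost any weight decay, the series diverges almost everywhere for every non-quadratic real-analytic loss on $\mathbb R^d$. Theorem 3.3 and Corollary 4.4 give $\Gamma>0$ almost everywhere for every polynomial loss of degree at least three and every analytic cross-entropy classifier with an output bias.

### 1.3 The Exact Rate

**Contribution 3.** Theorem 4.3 gives a criterion, involving only gradient flow, for the identity
$$\boxed{\ \Gamma(\theta)=\frac1{(1-\beta)\log(1/\beta)\,\rho(\theta)}.\ }\tag{1}$$
Theorem 4.5 deduces (1), for every $\beta$ and almost every $\theta\in\mathbb R^d$, for logistic regression, symmetric matrix factorization, and scalar losses with rational derivative. Corollary 4.6 shows that the truncation bound is sharp for logistic regression.

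The closest analogue we know is linear. Pólya (1922) showed that the nearest pole governs the iterated derivatives of a meromorphic function. Bøgvad, Shapiro, Tahar and Warakkagun (2025) extended this to iterated derivatives along a meromorphic vector field on a compact Riemann surface. In (1) the recursion is nonlinear and the dimension is arbitrary. We know of no earlier divergence theorem or sharp growth constant for the HB series.

### 1.4 Organization

Sections 2, 3 and 4 treat upper bounds, divergence and the exact rate. The appendices analyze the singularities of gradient flow for logistic regression and matrix factorization.

### 1.5 Technical Background and Notation

Throughout, $f=\nabla L$ is holomorphic on a connected open set $\Omega\subset\mathbb C^d$. If $L$ is real-analytic on $\mathbb R^d$, we take $\Omega\supset\mathbb R^d$. The dot product is bilinear and the norm is Hermitian.

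Let $z_\theta$ solve $\dot z=f(z)$ with $z(0)=\theta$. Then $\rho(\theta)\in(0,\infty]$ is the supremum of those $r$ for which $z_\theta$ is a holomorphic map $\{|t|<r\}\to\Omega$. The function $\rho$ is lower semicontinuous, and reversing time does not change it.

**Trees.** Let $\tau=[\tau_1,\dots,\tau_\ell]$ be a rooted tree with $|\tau|$ vertices and symmetry coefficient $\sigma(\tau)$. Set
$$\tau!=|\tau|\prod_i\tau_i!,\qquad \nabla^\tau L=D^\ell f[\nabla^{\tau_1}L,\dots,\nabla^{\tau_\ell}L].$$
The coefficient of $t^m$ in $z_\theta(t)$ is $\sum_{|\tau|=m}\nabla^\tau L(\theta)/(\sigma(\tau)\tau!)$ (Hairer, Lubich and Wanner, 2006, Section III.1). The coefficients of CS (Section 3.3) can be written as
$$\mathbf d_m=-\sum_{|\tau|=m}\frac{w_\tau}{\sigma(\tau)}\nabla^\tau L,\qquad w_\tau=\sum_{j\ge0}\beta^j\prod_iH_{\tau_i}(j),\qquad H_\tau(k)=\sum_{l=1}^k\sum_{j\ge l}\beta^{j-l}\prod_iH_{\tau_i}(j).\tag{2}$$
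In their notation, $w_\tau=\beta(1-\beta)^{1-2m}e_{\tau,1}(\beta)$ for $m=|\tau|\ge2$.

We use three of their results.

* **(S1)** (Section 5.1.) The formal series $F=\mathrm{id}+\sum_m h^m\mathbf d_m$ satisfies
$$F+\beta F^{-1}=(1+\beta)\,\mathrm{id}-hf.\tag{3}$$
* **(S2)** (Section 2.1 and Appendix A.) Suppose the derivatives of $L$ of orders one to four are bounded on $\mathbb R^d$. There is $h_0>0$ such that, for $0<h\le h_0$, the map $F_h=\mathrm{id}-h(1-\beta)^{-1}\nabla L_h$ is a bijection of $\mathbb R^d$ satisfying (3), with $\sup\|F_h-\mathrm{id}\|=O(h)$.
* **(S3)** (Section 3.4.) For quadratic $L$, the series converges when $|h|\,\|\nabla^2L\|<(1-\sqrt\beta)^2$.

**Eulerian sums.** Put $S_j=\sum_{n\ge0}n^j\beta^n$, so that $S_j=\beta A_j(\beta)/(1-\beta)^{j+1}$ for $j\ge1$. The function $x^j\beta^x$ is unimodal, so its sum and its integral differ by at most its maximum. Stirling's formula then gives
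$$S_j\sim j!\,\log(1/\beta)^{-j-1}.\tag{4}$$

**Potential theory.** Fix any infinite set $\mathcal M$ of orders. All upper limits in $m$, including the one defining $\Gamma$, are taken along $\mathcal M$. Only Corollary 4.6 uses this freedom.

Let $G_m$ be holomorphic maps on a connected open set, and suppose that the functions $v_m=m^{-1}\log\|G_m\|$ are locally uniformly bounded above. Let $v^*$ be the upper semicontinuous regularization of $v=\limsup v_m$. We use these standard facts (Bedford and Taylor, 1982; Klimek, 1991).

* **(P1)** Either $v^*$ is plurisubharmonic and not identically $-\infty$, or $v_m\to-\infty$ locally uniformly.
* **(P2)** We have $v=v^*$ outside a pluripolar set. In the first case of (P1), the set $\{v^*=-\infty\}$ is also pluripolar.
* **(P3)** A pluripolar subset of $\mathbb C^d$ meets $\mathbb R^d$ in a Lebesgue null set.

## 2 Upper Bounds

**Theorem 2.1.** *Let $K\subset\Omega$ be compact and $0<r<\min_K\rho$. There is a constant $C$ such that*
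$$\max_K\|\mathbf d_m\|\le C\,m!\,(\kappa r)^{-m}\qquad(m\ge1).\tag{5}$$
*If also $K\subset\mathbb R^d\subset\Omega$ and $L$ is as in (S2), then*
$$\max_K\|\nabla L_h-\nabla L_h^{[R]}\|\le C\,(R+1)!\,\Big(\frac h{\kappa r}\Big)^R\qquad(R\ge1,\ 0<h\le h_0).\tag{6}$$

The proof cuts off the memory after $n$ steps, in the manner of the Lyapunov–Perron method. The $n$th step contributes a function of size $\beta^n$ that is holomorphic for $|h|\le(1-\beta)r/n$. Summing the Cauchy estimates produces an Eulerian sum.

*Proof.* Choose $\delta>0$ so that the closed $\delta$-neighborhood of the compact set $\{z_\theta(t):\theta\in K,\ |t|\le r\}$ lies in $\Omega$. Let $M\ge1$ bound $\|f\|$ and $\|Df\|$ there and, for (6), also on $\mathbb R^d$. Put $h_n=(1-\beta)r/n$ and $\Lambda=4Mr$. All estimates are uniform in $\theta\in K$.

*Step 1: finite histories.* For complex $|h|\le h_n$, consider the system
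$$y_k=\mathcal T_n(y)_k:=\theta+h\sum_{l=1}^k\sum_{j=l}^n\beta^{j-l}f(y_j),\qquad 0\le k\le n.\tag{7}$$
For $1<\gamma<1/\beta$, let $\|y\|_\gamma=\max_k\gamma^{-k}\|y_k\|$. Wherever $f$ is $M$-Lipschitz, summing two geometric series bounds the Lipschitz constant of $\mathcal T_n$ in this norm by
$$\frac{h_nM}{(1-\gamma^{-1})(1-\beta\gamma)}.$$
This bound takes the same value at $\gamma_1=1+\Lambda/n$ and at $\gamma_2=1/(\beta\gamma_1)$, and that value tends to $1/4$. It is therefore at most $1/2$ for large $n$.

Let $s=h/(1-\beta)$ and $\bar y_k=z_\theta(ks)$. Since $\|f(\bar y_j)-f(\bar y_l)\|\le M^2|s||j-l|$,
$$h\sum_{j=l}^n\beta^{j-l}f(\bar y_j)=\bar y_l-\bar y_{l-1}+O(|h|^2+|h|\beta^{n-l}).$$
Hence $\|\mathcal T_n(\bar y)-\bar y\|_{\gamma_1}=O(1/n)$. On the ball $\|y-\bar y\|_{\gamma_1}\le\delta e^{-\Lambda}$ we have $\|y_k-\bar y_k\|\le\delta$. So for all $n$ beyond some $n_0$, the map $\mathcal T_n$ is a contraction of this ball. Its fixed point $y^{(n)}$ is holomorphic in $h$, being a uniform limit of iterates. Define
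$$F_n=\theta-h\sum_{j=0}^n\beta^jf(y_j^{(n)}).$$

System (7) is an implicit Runge–Kutta scheme. Its tree expansion (Hairer, Lubich and Wanner, 2006, Section III.1) is (2) with every sum over $j$ stopped at $n$. By monotone convergence of the weights, the coefficient of $h^m$ in $F_n$ tends to $\mathbf d_m(\theta)$.

*Step 2: one more step of memory.* Let $n>n_0$ and $|h|\le h_n$. The entries of $y^{(n)}$ with $k\le n-1$ solve the system for $n-1$ up to errors $O(|h|\beta^{n-k})$. These errors have $\gamma_2$-norm $O(|h|\beta^n)$, because $\gamma_1^k\le e^\Lambda$. Contraction in the $\gamma_2$-norm gives
$$\|y_k^{(n)}-y_k^{(n-1)}\|\le C|h|\beta^{n-k}.$$
Therefore
$$\|F_n-F_{n-1}\|\le C|h|(n|h|+1)\beta^n\le C|h|\beta^n.$$

Put $G_{n_0}=(F_{n_0}-\theta)/h$, and $G_n=(F_n-F_{n-1})/h$ for $n>n_0$. Then $\|G_n\|\le C\beta^n$ on $|h|\le h_n$. Cauchy's estimate yields
$$\|\mathbf d_m(\theta)\|\le C\sum_{n\ge n_0}\beta^nh_n^{1-m}\le C\,S_{m-1}\big((1-\beta)r\big)^{1-m},$$
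and (5) follows from (4).

*Step 3: truncation.* For real $h\in(0,h_0]$, put $y_k=F_h^{-k}(\theta)$. By (3),
$$y_k-y_{k-1}=hf(y_k)+\beta(y_{k+1}-y_k).$$
The increments are bounded, so $y$ solves (7) with $n=\infty$, and $F_h(\theta)=\theta-h\sum_{j\ge0}\beta^jf(y_j)$. The sequences $y^{(n)}$ are now real and $f$ is $M$-Lipschitz on $\mathbb R^d$. The comparison in Step 2 therefore gives
$$\|F_h(\theta)-F_n\|\le Ch\beta^n\qquad(n\ge n_0,\ h\le h_n).$$

Let $n_h$ be the least $n\ge n_0$ with $h>h_n$. Then
$$\Big\|\frac{F_h(\theta)-\theta}h-\sum_{n_0\le n<n_h}G_n\Big\|\le C\beta^{n_h}\le C\beta^{n_h}(h/h_{n_h})^R.$$
When $n_h=n_0$, this follows directly from (S2).

Let $P_n$ be the Taylor polynomial of $G_n$ of degree $R-1$. For $n<n_h$, the Schwarz lemma bounds $\|G_n-P_n\|$ by $C(R+1)\beta^n(h/h_n)^R$. For $n\ge n_h$, Cauchy's estimate bounds $\|P_n\|$ by the same expression. Since $\sum_nP_n=\sum_{m\le R}h^{m-1}\mathbf d_m$, summing over $n$ and using (4) proves (6). ∎

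From now on, $u=\log\Gamma$. By (5), facts (P1)–(P3) apply to $\mathbf d_m/m!$. Since $\rho$ is lower semicontinuous,
$$u\le u^*\le-\log(\kappa\rho)\quad\text{on }\Omega.\tag{8}$$

## 3 Divergence

### 3.1 A Hook-Length Lower Bound

The Narayana lower bound on the weights is too weak to detect divergence. The following one is Eulerian.

**Lemma 3.1.** *Every rooted tree with $m\ge2$ vertices satisfies*
$$w_\tau\ge\frac m{\tau!}\,\frac{S_{m-1}}{(1-\beta)^{m-1}},\qquad\text{equivalently}\qquad e_{\tau,1}(\beta)\ge\frac m{\tau!}A_{m-1}(\beta).$$

*Proof.* We show by induction that $H_\tau(k)\ge(k/(1-\beta))^{|\tau|}/\tau!$ for every tree. With $m=|\tau|$, the induction hypothesis gives
$$\prod_iH_{\tau_i}(j)\ge\frac m{\tau!}\Big(\frac j{1-\beta}\Big)^{m-1}.\tag{9}$$
The step follows from (2), since $\sum_{j\ge l}\beta^{j-l}j^{m-1}\ge l^{m-1}/(1-\beta)$ and $m\sum_{l\le k}l^{m-1}\ge k^m$. Inserting (9) into the definition of $w_\tau$ finishes the proof. ∎

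For an integer $p\notin\{0,1\}$, let $c_{m,p}$ denote $\mathbf d_m(1)$ for the scalar field $f(\theta)=\theta^p$.

**Corollary 3.2.** *We have $\lim_m(|c_{m,p}|/m!)^{1/m}=|p-1|/\kappa$.*

*Proof.* The flow from $1$ is $(1-(p-1)t)^{-1/(p-1)}=\sum_m\zeta_mt^m$. Thus $\rho(1)=1/|p-1|$ and $|\zeta_m|^{1/m}\to|p-1|$. The upper bound is (5).

For fixed $m$, all nonzero numbers $\nabla^\tau L(1)$ have the same sign. It is positive if $p\ge2$ and equals $(-1)^{m-1}$ if $p<0$. Lemma 3.1 therefore gives
$$|c_{m,p}|\ge mS_{m-1}(1-\beta)^{1-m}|\zeta_m|,$$
and (4) gives the lower bound. ∎

### 3.2 Polynomial Losses

**Theorem 3.3.** *If $L$ is a real polynomial of degree at least three, then $0<\Gamma(\theta)<\infty$ for almost every $\theta\in\mathbb R^d$.*

*Proof.* Take $\Omega=\mathbb C^d$. Let $\bar L$ be the top homogeneous part of $L$, of degree $p+1$, and let $\nu$ maximize $|\bar L|$ on the real unit sphere. Then $\nabla\bar L(x\nu)=ax^p\nu$, where $a=(p+1)\bar L(\nu)\ne0$.

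The polynomial $x\mapsto\mathbf d_m(x\nu)$ has degree at most $1+m(p-1)$. Its coefficient in that degree depends only on $\bar L$, and equals $c_{m,p}a^m\nu$. Hence
$$\max_{|x|=1}\|\mathbf d_m(x\nu)\|\ge|c_{m,p}|\,|a|^m.$$
By Corollary 3.2, the second alternative of (P1) is impossible. Now apply (P2), (P3) and (8). ∎

### 3.3 All Analytic Losses

**Theorem 3.4.** *Let $L$ be real-analytic on $\mathbb R^d$, and consider the series $\sum_mh^m\mathbf d_m(\theta)$ for the loss $L+\frac\mu2\|\theta\|^2$. If $L$ is a polynomial of degree at most two, its radius of convergence is always positive. Otherwise the radius is zero for almost every $(\mu,\theta)\in\mathbb R\times\mathbb R^d$.*

*Proof.* Polynomials are covered by (S3) and Theorem 3.3. Otherwise, infinitely many homogeneous terms $L_n$ of the Taylor series of $L$ at $0$ are nonzero. For almost every $\theta$, none of these terms vanishes at $\theta$. Fix such a $\theta$. By Fubini's theorem, it suffices to rule out convergence for a set of $\mu$ of positive measure.

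Suppose there is such a set. Then $\|\mathbf d_m(\theta)\|\le C^m$ for all $m$, uniformly on a bounded subset of positive measure. Each $\mathbf d_m(\theta)$ is a polynomial of degree at most $m$ in $\mu$. By the Remez inequality, all its coefficients are bounded by $C_1^m$. Writing $B_m(\theta)$ for the coefficient of $\mu^{m-1}$, we conclude that $B=\sum_mh^mB_m$ converges at $\theta$ for small $h$.

By homogeneity of (2), $B$ is the derivative at $s=0$ of the formal map $F$ for the field $\mathrm{id}+sf$. At $s=0$ that map is multiplication by $e^{-\eta}$, where
$$e^{-\eta}+\beta e^\eta=1+\beta-h.$$
Here $\eta=h/(1-\beta)+O(h^2)$ is a holomorphic change of variable near $0$. Differentiating (3) in $s$ gives the formal identity
$$B(\theta)-\beta e^\eta B(e^\eta\theta)=-hf(\theta).$$
Take the dot product with $\theta$ and put $\mathcal D=\theta\cdot\nabla$. This gives $(1-\beta e^{\eta\mathcal D})(\theta\cdot B)=-h\mathcal DL$, so
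$$\theta\cdot B(\theta)=-h\sum_{j\ge0}\frac{S_j}{j!}\,\eta^j\,\mathcal D^{j+1}L(\theta).$$
Convergence and (4) imply $|\mathcal D^jL(\theta)|\le C_2^j$ for $j\ge1$.

These numbers are the derivatives at $0$ of the real-analytic function $G(t)=L(e^t\theta)$. So $G$ extends to an entire function with $|G(t)|\le Ce^{C_2|t|}$. For very negative $\operatorname{Re}t$ we have $G(t)=\sum_nL_n(\theta)e^{nt}$, so $G$ is $2\pi\mathrm i$-periodic. Its Fourier coefficients on the line $\operatorname{Re}t=x$ give
$$|L_n(\theta)|\le C'e^{(C_2-n)x}\qquad(x>0).$$
Thus $L_n(\theta)=0$ for all $n>C_2$, contradicting the choice of $\theta$. ∎

## 4 The Exact Rate

At certain singularities of the flow, the leading part of $\mathbf d_m$ is exactly one of the scalar coefficients $c_{m,p}$. There the upper bound (8) is attained. The maximum principle then carries the equality back along the trajectory, which rules out cancellation between trees at the exponential scale.

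### 4.1 Stable Singularities

We regard $\mathbb C^d$ as a subset of projective space $\mathbb P^d$.

**Definition 4.1.** Let $z_*\in\mathbb P^d$ have a neighborhood $V$ carrying a holomorphic function $g$, with $g(z_*)=0$ and $V\cap\Omega=V\setminus\{g=0\}$. We distinguish two cases.

* The point $z_*$ is a *transversal pole* if $z_*\in\mathbb C^d$ and $f=g^pY$, where $p\le-1$ is an integer, $Y$ is holomorphic on $V$, and $a:=(\nabla g\cdot Y)(z_*)\ne0$.
* The point $z_*$ is a *blow-up direction* if it is the point at infinity in a direction $\nu$, say with $\nu_1=1$ and $g=1/\theta_1$, and $f=\bar f+O(\|\theta\|^{p-1})$ on $V\cap\Omega$. Here $\bar f$ is a homogeneous polynomial map of degree $p\ge2$ with $\bar f(\nu)=a\nu$ and $a\ne0$.

In either case put $q=|p-1|$. The rescaled vector field $Z=-gf/(\nabla g\cdot f)$ is holomorphic near $z_*$, and
$$Z(z_*)=0,\qquad Zg=-g,\qquad f=b\,g^{-q}Z,\tag{10}$$
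where $b$ is holomorphic and $|b(z_*)|=|a|$. For a pole, $b=-\nabla g\cdot Y$. For a blow-up direction, $b=g^pf_1$, and the remaining coordinates $\xi_j=\theta_j/\theta_1$ satisfy $Z\xi_j=f_j/f_1-\xi_j$.

We call $z_*$ a *stable singularity* if it is a Lyapunov stable zero of $Z$ in positive real time.

A transversal pole is always stable, because $Z=-g\,\partial_g$ in coordinates consisting of $g$ and first integrals of $Y$. At a blow-up direction, the linearization of $Z$ acts on the tangent space $\mathbb C^d/\mathbb C\nu$ of the hyperplane at infinity as
$$a^{-1}D\bar f(\nu)-I,\tag{11}$$
and its remaining eigenvalue is $-1$.

**Lemma 4.2.** *Near a stable singularity $z_*$ there is a holomorphic function $T$, vanishing exactly on $\{g=0\}$, with the following properties for all $\theta\in\Omega$ close to $z_*$.*

1. *The flow $z_\theta$ extends holomorphically, with values in $\Omega$, to the slit disc $\{|t-T(\theta)|<e|T(\theta)|\}\setminus T(\theta)[1,\infty)$. Moreover, $\rho(\theta)=|T(\theta)|$.*
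2. *We have $u^*(\theta)=-\log(\kappa\rho(\theta))$.*

*Proof.* (1) Write $Z^s$ for the flow of $Z$. By stability and (10), the function
$$T(\theta)=\int_0^\infty\frac{g^q}b(Z^s\theta)\,ds=g(\theta)^q\int_0^\infty\frac{e^{-qs}}{b(Z^s\theta)}\,ds$$
is holomorphic near $z_*$. It satisfies $ZT=-g^q/b$, and $T/g^q$ equals $1/(qb(z_*))$ at $z_*$.

Consider the half-strip $\operatorname{Re}s>-6$, $|\operatorname{Im}s|<6$. Each of its points is a nonnegative real number plus a bounded complex number. So, for $\theta$ close enough to $z_*$, the point $Z^s\theta$ stays in any prescribed neighborhood of $z_*$ throughout the half-strip. Hence
$$T(Z^s\theta)=T(\theta)e^{-qs+\chi(s)},$$
where $\chi$ is holomorphic, $\chi(0)=0$ and $|\chi|<1$.

Let $\operatorname{Re}\zeta>-1$ and $|\operatorname{Im}\zeta|<\pi$. By Rouché's theorem, the equation $qs-\chi(s)=\zeta$ has a unique root $s(\zeta)$ with $|s-\zeta/q|<1$, and this root is holomorphic in $\zeta$. By (10), the point $Z^{s(\zeta)}\theta$ is $z_\theta(t)$ at time
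$$t=T(\theta)-T(Z^{s(\zeta)}\theta)=T(\theta)(1-e^{-\zeta}).$$
These times fill the slit disc, which contains $\{|t|<|T(\theta)|\}$. As $t\to T(\theta)$ radially, $g(z_\theta(t))\to0$. This proves (1).

(2) At a pole,
$$D^jf[v_1,\dots,v_j]=g^{p-j}\Big(p(p-1)\cdots(p-j+1)\,Y\prod_i(\nabla g\cdot v_i)+O(g)\Big).$$
Induction over trees shows that $g^{mq-1}\mathbf d_m$ is holomorphic near $z_*$. On $\{g=0\}$ it equals $c_{m,p}(\nabla g\cdot Y)^{m-1}Y$.

At a blow-up direction, Cauchy's estimates give $D^jf=D^j\bar f+O(\|\theta\|^{p-j-1})$ on a smaller neighborhood. So $g^{mq+1}\mathbf d_m$ is bounded and extends holomorphically. Its value at $z_*$ is $c_{m,p}a^m\nu$, because the line $\mathbb C\nu$ is invariant under $\bar f$.

Let $\varepsilon=-1$ in the first case and $\varepsilon=1$ in the second, and define the holomorphic maps
$$G_m=g^{\varepsilon}(\kappa T)^m\mathbf d_m/m!,\qquad v_m=m^{-1}\log\|G_m\|.$$
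In both cases $\|G_m(z_*)\|=C(\kappa/q)^m|c_{m,p}|/m!$ with $C>0$ independent of $m$. Corollary 3.2 gives $v_m(z_*)\to0$.

Off $\{g=0\}$, Theorem 2.1 and part (1) give $\limsup v_m\le0$ locally uniformly. Take $g$ as one of the local coordinates. The maximum principle on discs in that coordinate extends this bound across $\{g=0\}$. Thus $v^*\le0$ near $z_*$, and $v^*(z_*)=0$.

A plurisubharmonic function with an interior maximum is constant, so $v^*\equiv0$. Since $v^*=u^*+\log(\kappa|T|)$ off $\{g=0\}$, this proves (2). ∎

### 4.2 Main Theorem

Call $\theta\in\Omega$ *regular* if $\rho(\theta)=\infty$, or if there is $t_*$ with $|t_*|=\rho(\theta)$ such that $z_\theta(st_*)$ converges to a stable singularity as $s\uparrow1$. This notion does not involve $\beta$.

**Theorem 4.3.** *At every regular point, $u^*=-\log(\kappa\rho)$. Consequently (1) holds at almost every regular point of $\mathbb R^d$. If $\rho$ is continuous and regular points are dense in $\Omega$, then (1) holds at almost every point of $\Omega\cap\mathbb R^d$.*

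*Proof.* If $\rho(\theta)=\infty$, use (8). Otherwise take $t_*$ as in the definition, and let $D=\{|t|<\rho(\theta)\}$.

For $s$ close to $1$, Lemma 4.2 applies to $\theta_s=z_\theta(st_*)$, and $\rho(\theta_s)=(1-s)\rho(\theta)$. By part (1) of the lemma, $T(\theta_s)$ is the only singular time on the circle of that radius. Hence $T(\theta_s)=(1-s)t_*$. It follows that $z_\theta$ extends, with values in $\Omega$, to
$$D\cup\big(\{|t-t_*|<\delta\}\setminus t_*[1,\infty)\big)$$
for some $\delta>0$.

For $0<s<1$, the circle centered at $st_*$ and passing through $t_*$ touches $\partial D$ only at $t_*$. So for every $t$ in some connected open neighborhood $W\subset D$ of the open segment $(0,t_*)$, the extended domain contains the open disc centered at $t$ of radius $|t_*-t|$. Thus $\rho(z_\theta(t))\ge|t_*-t|$ on $W$.

By (8), the subharmonic function
$$t\longmapsto u^*(z_\theta(t))+\log(\kappa|t_*-t|)$$
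is nonpositive on $W$. By Lemma 4.2, it vanishes at $st_*$ for $s$ close to $1$. It therefore vanishes on all of $W$. Letting $t\to0$ and using upper semicontinuity gives $u^*(\theta)\ge-\log(\kappa\rho(\theta))$, and (8) gives equality.

If $\rho$ is continuous, upper semicontinuity of $u^*$ extends the equality to the closure of the regular set. The statements about (1) follow from (P2) and (P3). ∎

For example, let $L$ be a polynomial of degree at least three, and suppose $|\bar L|$ has a nondegenerate maximum at $\nu$ on the unit sphere. Then (11) has negative eigenvalues. So all sufficiently distant points in a cone around $\nu$ are regular.

### 4.3 Classifiers, Logistic Regression and Matrix Factorization

**Corollary 4.4.** *Let $L$ be the cross-entropy loss of a classifier on a nonempty finite data set, with any weight decay, possibly zero. Suppose there are at least two classes, and each logit is a trainable output bias plus a real-analytic function of the other weights. Then $0<\Gamma(\theta)<\infty$ for almost every $\theta\in\mathbb R^d$.*

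*Proof.* Write $\theta=(b,\omega)$, where $b$ is the first output bias. Factoring the other classes out of each softmax denominator gives
$$L=\frac1N\sum_{j=1}^N\log\big(1+e^{b-\psi_j(\omega)}\big)+Q(b,\omega).$$
Here each $\psi_j$ is real-analytic, and $Q$ is a polynomial in $b$ with real-analytic coefficients. Extend these functions of $\omega$ to a connected complex neighborhood $W$ of $\mathbb R^{d-1}$. Let $\Omega$ be $\mathbb C\times W$ with the zeros of all the $1+e^{b-\psi_j}$ removed. This set is connected.

Choose a real $\omega$ at which distinct functions among the $\psi_j$ take distinct values. Near $(\psi_1(\omega)+\mathrm i\pi,\omega)$, put $g=b-\psi_1-\mathrm i\pi$. Then $f-c\nabla g/g$ is holomorphic for some $c>0$. At this point
$$\nabla g\cdot\nabla g=1+\|\nabla\psi_1(\omega)\|^2>0,$$
so it is a transversal pole. By Lemma 4.2, $u^*\not\equiv-\infty$. Apply (P1)–(P3) and (8). ∎

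**Theorem 4.5.** *For every $\beta\in(0,1)$, formula (1) holds at almost every real point in each of the following cases. In each, $\Omega$ is the complement of the poles of $f$.*

*(a) Logistic regression:*
$$L(\theta)=\frac1N\sum_{j=1}^N\log(1+e^{x_j\cdot\theta})+Q(\theta),$$
*where $x_1,\dots,x_N\in\mathbb R^d\setminus\{0\}$ are arbitrary and $Q$ is a real polynomial of degree at most two. Labels are absorbed into the signs of the $x_j$.*

*(b) Matrix factorization: $L(U)=\frac14\|UU^\top-A\|_F^2$ on $\mathbb R^{n\times k}$, with $A$ real symmetric and $n,k$ arbitrary. Here $\rho(U)$ is the smallest modulus of a zero, or $\infty$ if there is none, of*
$$t\longmapsto\det\Big(I_k-2\int_0^tU^\top e^{-2sA}U\,ds\Big).\tag{12}$$

*(c) Scalar losses for which $L'$ is rational with no real poles.*

*Proof.* In cases (a) and (b), Appendices A and B show that $\rho$ is continuous and that regular points are dense. Theorem 4.3 then applies.

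In case (c), every point is regular. Indeed, suppose $\rho(\theta)<\infty$. If $z_\theta$ had a cluster point in $\Omega$ at the end of every radius, local existence would extend it to a larger disc. So along some radius its cluster set lies in the finite set $\mathbb P^1\setminus\Omega$. Being connected, the cluster set is a single point.

If this point is finite, it is a transversal pole. If it is $\infty$, Gronwall's inequality forces $f(\theta)\sim a\theta^p$ with $p\ge2$. Then $\infty$ is a blow-up direction with $Z=-g\,\partial_g$, which is stable. ∎

For instance, $L(\theta)=\theta^4/4$ has $\rho=1/(2\theta^2)$ and $\Gamma=2\theta^2/\kappa$.

### 4.4 Optimal Truncation

**Corollary 4.6.** *Let $L$ be the logistic loss with $Q=0$, and let $K\subset\mathbb R^d$ be a closed ball of positive radius. Put*
$$\rho_K=\min_K\rho,\qquad E_R(h)=\max_K\|\nabla L_h-\nabla L_h^{[R]}\|,\qquad C_R=\sup_{0<h\le h_0}h^{-R}E_R(h).$$
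*Then $\rho_K<\infty$, and*
$$\lim_{R\to\infty}\Big(\frac{C_R}{R!}\Big)^{1/R}=\frac1{\kappa\rho_K},\qquad \lim_{h\downarrow0}\,h\log\inf_{R\ge1}\big(E_R(h)+E_{R+1}(h)\big)=-\kappa\rho_K.$$

The second limit pairs consecutive orders because a single partial sum could come close to the true value by accident.

*Proof.* The loss satisfies (S2) and has a transversal pole (Appendix A). So $\Gamma>0$ almost everywhere by Lemma 4.2, and $\rho_K<\infty$ by (8). Both upper bounds follow from (6). For the second, take $R=\lfloor\kappa r/h\rfloor$ and then let $r\uparrow\rho_K$.

Formula (1) holds almost everywhere along every infinite set $\mathcal M$ of orders, and $\rho$ is continuous. Together with (5), this gives a full limit:
$$\big(\max_K\|\mathbf d_m\|/m!\big)^{1/m}\longrightarrow1/(\kappa\rho_K).$$
Letting $h\downarrow0$ shows that $C_R\ge(1-\beta)\max_K\|\mathbf d_{R+1}\|$. This proves the first limit.

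Now fix $r>\rho_K$. For all $R$ beyond some $R_0$,
$$E_R+E_{R+1}\ge(1-\beta)h^R\max_K\|\mathbf d_{R+1}\|\ge R!\Big(\frac h{\kappa r}\Big)^R\ge e^{-\kappa r/h}.$$
For each $R<R_0$, the asymptotic expansion of the error has a nonzero term of degree at most $R_0$. So $E_R\ge ch^{R_0}$ for small $h$. Letting $r\downarrow\rho_K$ proves the second limit. ∎

## 5 Concluding Remarks

The Narayana terms, which make up the principal iteration of CS, grow only exponentially with the order. Wherever $\Gamma>0$, the large-order growth therefore comes entirely from terms containing third and higher derivatives. For logistic regression, the best truncation exponent is reached at order about $\kappa\rho_K/h$. The factor $\kappa$ is roughly $0.0105$ at $\beta=0.9$.

Some global hypothesis is needed in these results. For $L(\theta)=\|\theta\|$ on $\mathbb R^d\setminus\{0\}$ with $d\ge2$, the gradient is constant along rays. So $\mathbf d_m=0$ for all $m\ge2$, although $\rho$ is finite.

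Two questions remain open. We do not know whether the null set of exceptional weight decays in Theorem 3.4 is always empty. We also do not know whether (1) holds almost everywhere for every polynomial loss.

## Appendix A. Proof of Theorem 4.5(a)

The logistic function $\varsigma(\zeta)=1/(1+e^{-\zeta})$ has simple poles of residue $1$ on $P=\mathrm i\pi(2\mathbb Z+1)$. It satisfies $|\varsigma(\zeta)|\le\operatorname{dist}(\zeta,P)^{-1}+C$. We have
$$f(z)=\frac1N\sum_j\varsigma(x_j\cdot z)\,x_j+\nabla Q(z),$$
and $\Omega$ is the complement of a locally finite union of hyperplanes. Put $\delta_j(z)=\operatorname{dist}(x_j\cdot z,P)$.

We show that the flow can become singular only by hitting these hyperplanes, and that it almost never hits two at once. The first estimate resembles the Hölder bounds for collapsing point vortices (Donati and Godard-Cadillac, 2023).

**Lemma A.1.** *For every $I\subset\{1,\dots,N\}$ and $B>0$ there are $C,\ell_0>0$ with the following property. Let $\ell\le\ell_0$, and let $z$ be a $C^1$ curve in $\Omega$, defined on a real interval of length at most $\ell^2$. Suppose that*
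$$z'=\sum_{j\in I}\alpha_jx_j+e,\qquad|\alpha_j|\le1/\delta_j(z),\qquad\|e\|\le B/\ell.$$
*Then the image of $z$ has diameter at most $C\ell$.*

*Proof.* We use induction on $|I|$. The empty case is immediate. Let $X=\max_j\|x_j\|$, and let $C'$ work for all proper subsets of $I$ with $B+X$ in place of $B$.

Suppose that $\delta_j(z)>(1+XC')\ell$ at some time, for some $j\in I$. Consider the maximal subinterval around that time on which $\delta_j(z)>\ell$. There the $j$th term can be absorbed into $e$, so the image has diameter at most $C'\ell$. Consequently $\delta_j(z)$ stays above $\ell$ by a fixed margin, and the subinterval is the whole interval.

Otherwise $\delta_j(z)\le(1+XC')\ell$ at all times, for all $j\in I$. For small $\ell_0$, each $x_j\cdot z$ then stays within that distance of a single pole. So the projection of $z$ onto the span of these $x_j$ has diameter $O(\ell)$. The orthogonal component moves by at most $B\ell$. ∎

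**Lemma A.2.** *If $r\le\rho(\theta)$ is finite, then $z_\theta$ is $\frac12$-Hölder on $\{|t|<r\}$. The constant depends only on the loss, on $r$ and on a bound for $\|\theta\|$. Moreover, $\rho$ is continuous on $\Omega$.*

*Proof.* Along any segment traversed at unit speed, $z_\theta$ has the form in Lemma A.1 with $\|e\|\le C_1(1+\|z_\theta\|)$. Suppose that $1+\|z_\theta\|\le W$ on a segment of length $S$, with $W$ large. Apply the lemma with $B=1$ and $\ell=1/(C_1W)$ to consecutive pieces. The total displacement is at most $C_2(WS+1/W)$.

So increasing $1+\|z_\theta\|$ from $W/2$ to $W$ takes a time bounded below independently of $W$. Hence $z_\theta$ is bounded on the disc. Applying Lemma A.1 with $\ell=|t-t'|^{1/2}$ now gives the Hölder bound.

Suppose $\theta_n\to\theta\in\Omega$ and $\rho(\theta_n)\ge r$. A subsequence of the flows converges locally uniformly on $\{|t|<r\}$. By Hurwitz's theorem the limit avoids every polar hyperplane, so $\rho(\theta)\ge r$. Thus $\rho$ is upper semicontinuous as well as lower semicontinuous. ∎

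If $\rho(\theta)<\infty$, the flow therefore extends continuously to the closed disc. Some boundary value $z_*=z_\theta(t_*)$ lies outside $\Omega$, since otherwise the disc could be enlarged. Let $I=\{j:x_j\cdot z_*\in P\}$ and $p_j=x_j\cdot z_*$. Then
$$f(z)=\frac1N\sum_{j\in I}\frac{x_j}{x_j\cdot z-p_j}+e(z),\tag{13}$$
where $e$ is holomorphic near $z_*$ and is determined by $I$ and $(p_j)_{j\in I}$.

If $z_*$ lies on only one hyperplane, the terms of the sum in (13) coincide. Then $z_*$ is a transversal pole, since $x_j\cdot x_j>0$, and $\theta$ is regular. The next lemma therefore completes the proof.

**Lemma A.3.** *The set of $\theta\in\Omega$ for which such a boundary value lies on two distinct polar hyperplanes is Lebesgue null in $\mathbb C^d$.*

*Proof.* Choose $\alpha$ with $\alpha^2=-t_*/|t_*|$, and run the flow away from the collision by setting
$$v(s)=\alpha^{-1}\big(z_\theta(t_*+\alpha^2s)-z_*\big),\qquad|s-\rho(\theta)|<\rho(\theta).$$
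Then $\|v(s)\|\le C|s|^{1/2}$, and
$$v'=\frac1N\sum_{j\in I}\frac{x_j}{x_j\cdot v}+\alpha\,e(z_*+\alpha v).\tag{14}$$

*Step 1: the curve is nearly real.* For small real $s>0$, put $y=\operatorname{Im}v$. Since the $x_j$ are real,
$$\tfrac12(\|y\|^2)'=-\frac1N\sum_{j\in I}\frac{(x_j\cdot y)^2}{|x_j\cdot v|^2}+O(\|y\|).$$
Hence $\|y(s)\|=O(s)$.

*Step 2: for $j\in I$ and small real $s>0$, we have $|x_j\cdot v(s)|\ge c\sqrt s$.* Suppose this fails for some $j$ along a sequence $s_n\downarrow0$. The functions $v_n(\zeta)=v(s_n\zeta)/\sqrt{s_n}$ are uniformly bounded on $|\zeta-1|<1$. Pass to a locally uniform limit $v_\infty$.

By Hurwitz's theorem, the set $J=\{j\in I:x_j\cdot v_\infty\equiv0\}$ is nonempty, and $x_j\cdot v_\infty$ has no zeros for $j\in I\setminus J$. Let $\Pi$ be the real orthogonal projection onto the span of $\{x_j:j\in J\}$, extended complex linearly. Then $\Pi v_n\to0$ locally uniformly. But (14) gives
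$$(\Pi v_n\cdot\Pi v_n)'=2\,\Pi v_n\cdot v_n'=2|J|/N+o(1),$$
which is a contradiction.

By Steps 1 and 2, there are signs $\varepsilon_j$ and a rational $s_0>0$ such that
$$|\arg(\varepsilon_j\,x_j\cdot v(s))|<\pi/4\qquad(j\in I,\ 0<s\le s_0).\tag{15}$$
After decreasing $s_0$, the curve $z_*+\alpha v([0,s_0])$ lies in a rational ball near whose closure $e$ is holomorphic.

*Step 3: counting dimensions.* There are countably many choices of $I$, $(p_j)$, $(\varepsilon_j)$, $s_0$ and the ball. Fix one, and take two collisions $(z_*,\alpha,v)$ and $(\tilde z_*,\tilde\alpha,\tilde v)$ with these data. The singular terms in (14) contribute
$$-\frac1N\sum_{j\in I}|x_j\cdot(v-\tilde v)|^2\,\operatorname{Re}\frac1{(x_j\cdot v)(x_j\cdot\tilde v)}$$
to $\frac12(\|v-\tilde v\|^2)'$. By (15), this is nonpositive. Both curves start at $0$, so Gronwall's inequality gives
$$\|v(s_0)-\tilde v(s_0)\|\le C\big(\|z_*-\tilde z_*\|+|\alpha-\tilde\alpha|\big).$$

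Thus $z_*+\alpha v(s_0)$ is a Lipschitz function of $(z_*,\alpha)$. Here $z_*$ lies in an affine space of complex dimension at most $d-2$, and $|\alpha|=1$. These points therefore form a set of Hausdorff dimension at most $2d-3$.

We recover $\theta$ from such a point by flowing along a straight segment of complex time. This operation is holomorphic in the point and the time, and adds at most two real dimensions. So the set in the lemma has Hausdorff dimension at most $2d-1$. ∎

## Appendix B. Proof of Theorem 4.5(b)

Here $f(U)=(UU^\top-A)U$ and $\Omega=\mathbb C^{n\times k}$. Let $U(t)$ be the flow from $U_0$, let $\Phi(t)$ be the matrix in (12) for $U_0$, and put $V(t)=e^{-tA}U_0$.

**The radius.** The matrix $X=UU^\top$ solves $\dot X=2X^2-AX-XA$. Since $\dot\Phi=-2V^\top V$, differentiation and uniqueness give
$$X=V\Phi^{-1}V^\top,\qquad\operatorname{tr}X=-\frac{(\det\Phi)'}{2\det\Phi}.$$
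The linear equation $\dot U=(X-A)U$ continues $U$ to every disc about $0$ on which $\det\Phi\ne0$. At a zero of $\det\Phi$, the trace has a pole. This proves the formula for $\rho$, and Hurwitz's theorem shows that $\rho$ is continuous.

**A simple nearest zero gives a regular point.** At a simple zero $t_*$, the matrix $X$ has a simple pole. Its residue is symmetric, has rank one and has trace $-\frac12$. So the residue is $-\frac12xx^\top$ with $x\cdot x=1$.

The equation $\dot U=(X-A)U$ thus has a regular singular point with diagonalizable residue and exponents in $\{-\frac12,0\}$. No two exponents differ by a nonzero integer. By the Frobenius form of the solutions (Coddington and Levinson, 1955, Chapter 4),
$$U(t)=(t_*-t)^{-1/2}\big(xy^\top+o(1)\big)$$
along the radius, for some vector $y$. The identity $UU^\top=X$ forces $y\cdot y=\frac12$. Put $\nu=xy^\top$ and $\bar f(U)=UU^\top U$. Then $\bar f(\nu)=\frac12\nu$, so the flow converges to a blow-up direction.

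The nearby rank-one directions form a manifold of zeros of $Z$. The map
$$D\bar f(\nu)[W]=W\nu^\top\nu+\nu W^\top\nu+\nu\nu^\top W$$
takes values in the tangent space at $\nu$ of the rank-one matrices. By (11), all eigenvalues of the linearization of $Z$ on the normal space of this manifold equal $-1$. The Lyapunov–Malkin theorem (Malkin, 1952) states that a point on a manifold of zeros is stable if all its normal eigenvalues have negative real part. Hence $U_0$ is regular.

**The zeros are almost always simple.** Let $\Sigma$ be the hypersurface $\{(t,U_0):\det\Phi=0\}$. At a point of $\Sigma$, write $\Phi=I-U_0^\top BU_0$ with $B=B(t)$ symmetric, and let $E=\ker\Phi$.

The map $BU_0$ is injective on $E$. Therefore the variations $-W^\top BU_0-U_0^\top BW$ realize every symmetric bilinear form on $E$. So the Schur complement of $\Phi$ onto $E$ is locally a submersion into the symmetric matrices. Its determinant equals $\det\Phi$ up to a nonvanishing factor. Matrices of corank one are dense among singular symmetric matrices, and the determinant has nonzero differential at each of them. Hence the points where $d(\det\Phi)\ne0$ are dense in $\Sigma$.

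The derivative $\partial_t\det\Phi$ cannot vanish on a nonempty open subset of these points. Otherwise $\Sigma$ would be locally invariant under translation in $t$, and $\det\Phi$ would vanish identically in $t$ for some $U_0$. This contradicts $\Phi(0)=I$.

The multiple zeros therefore form a nowhere dense analytic subset of $\Sigma$, of complex dimension at most $nk-1$. Its projection to $\mathbb C^{n\times k}$ is null, so regular points are dense. ∎
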